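\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\vect}{vec}

\title{Kronecker SGD without Trees: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

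\begin{document}
\maketitle

\begin{abstract}
Song and Yue showed that stochastic gradient descent (SGD) on a two-layer shifted ReLU network of width $m$, with $n$ Kronecker structured inputs in $\R^d$ and batch size $b$, can be run in time $b^2\cdot o(m)\cdot n$ per iteration after $O(mnd^{(\omega-1)/2})$ preprocessing. Their proof uses search trees, a tensor trick for multiplying weights by data, and a bound on the number of firing neurons along the whole trajectory. We give a proof that needs none of these. A neuron that fires on no training input at initialization never moves, and all but $o(m)$ neurons are of this kind. A plain array of the remaining neurons gives time $b\cdot o(m)\cdot n$, for every step size and every sequence of batches. We also give a short, self-contained proof that the training error decays linearly.
\end{abstract}

\section{Introduction}

A direct implementation of SGD on a two-layer network spends $\Theta(md)$ time on each sampled point, where $m$ is the width and $d$ is the input dimension. When the activation has a large threshold, few neurons fire on a given point. Several algorithms exploit this by locating the firing neurons with a search structure~\cite{syz21,als23,dhs22}. Song and Yue~\cite{sy23} combined such a structure with a Kronecker assumption on the inputs, and obtained a cost per iteration that is sublinear in $m$ and does not involve $d$.

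In their argument, the running time rests on the optimization analysis. The trees are fast when few neurons fire, few neurons fire when the weights stay near their initial values, and the weights stay there because training converges. Five results of~\cite{syz21} are imported along the way. This leads to the question:

\begin{center}
{\it Can the cost of every iteration be read off from the initialization alone?}
\end{center}

\paragraph{Our Results.} It can. We reprove the main theorem of~\cite{sy23} (Theorems 1.1 and 7.13 there), and save a factor of the batch size.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For $n$ Kronecker structured inputs in $\R^d$, SGD with batch size $b$ trains an over-parameterized two-layer shifted ReLU network of width $m$ with initialization time $O(mnd^{(\omega-1)/2})$ and, with high probability, time $b\cdot o(m)\cdot n$ in every iteration.
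\end{theorem}

The idea is to count the neurons that fire on \emph{some} input, rather than those that fire on a given input. The second set can grow during training, but the first cannot. One application of Hoeffding's inequality at time zero therefore bounds the cost of all iterations.

The word ``trains'' refers to linear convergence (Theorem~\ref{thm:conv}), which we also prove in full. The residual obeys an exact linear recursion, and each coefficient of this recursion lies between two quantities fixed at initialization. This one comparison replaces the separate treatment in~\cite{sy23} of kernel concentration, kernel drift, flipped neurons and sparsity.

\section{Related Work}

\paragraph{Sublinear Time Training.} Song, Yang and Zhang~\cite{syz21} used a threshold of order $\sqrt{\log m}$ together with half-space reporting. Alman et al.~\cite{als23} and Deng et al.~\cite{dhs22} store the inner products of weights and data in max-trees. Song and Yue~\cite{sy23} update those inner products from a precomputed Gram matrix, which removes $d$ from the cost. We keep their threshold and their Gram matrix update. That a ReLU which is silent on all the data receives no gradient is folklore, known as ``dying ReLU'' (see, e.g., \cite{lssk20}). Our point is that, at these widths, this fact alone gives the sublinear running time.

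\paragraph{Convergence of Neural Network.} Our convergence proof follows the general plan of Du et al.~\cite{dzps19} in the neural tangent kernel regime~\cite{jgh18}. Oymak and Soltanolkotabi~\cite{os19} use averaged Jacobians and path lengths, and state SGD convergence in expectation on a high-probability event, as we do; see also~\cite{ldb23}. Bounding the Gaussian density near the threshold, rather than by its maximum, is an idea of Yang et al.~\cite{yjz23}. Up to logarithms, our width has the same form as theirs for full-batch descent. The quadratic potential in Lemma~\ref{lem:linear} is the usual one for coordinate descent on a positive definite system~\cite{ll10}.

\paragraph{Roadmap.} Sections~\ref{sec:notation} and~\ref{sec:problem} fix the setting. Section~\ref{sec:live} contains the key observation, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:analysis} states the convergence theorem and proves the main theorem. Section~\ref{sec:discussion} concludes. The appendix proves convergence.

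\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\one(\cdot)$ for an indicator, $\otimes$ for the Kronecker product, and $\vect$ for stacking the columns of a matrix. The $j$-th column of $K$ is $K_{:,j}$, and $K^+$ is the pseudoinverse. Logarithms are natural. Real arithmetic and random sampling have unit cost. As in~\cite{sy23}, two $s\times s$ matrices can be multiplied in time $O(s^\omega)$, where $2\le\omega\le3$. For a threshold $\tau\ge0$, we put
\[
p:=\Pr[\N(0,1)>\tau],\qquad q:=e^{-\tau^2/2}.
\]

\section{Problem Formulation}\label{sec:problem}

The model is that of~\cite{sy23}. The samples are $(x_i,y_i)\in\R^d\times\R$ for $i\in[n]$. As in the proofs there, inputs are normalized and labels are bounded: $\|x_i\|_2=1$ and $|y_i|\le1$. (Another constant bound on the labels changes only the constant in the width.) Let $X:=[x_1,\dots,x_n]$ and $K:=X^\top X$, so that $|K_{i,j}|\le1$. With $\phi_\tau(s):=\max\{s-\tau,0\}$, the prediction on $x_i$ at time $t$ is
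\[
u_i(t):=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\phi_\tau(w_r(t)^\top x_i).
\]
The weights $w_r(0)\sim\N(0,I_d)$ and the uniform signs $a_r\in\{-1,+1\}$ are independent. The signs are not trained.

\paragraph{Stochastic Gradient Descent (SGD).} The batches $S_0,S_1,\dots$ are independent uniform subsets of $[n]$ of size $b$ (called $S_{\mathrm{batch}}$ in~\cite{sy23}). Let $D_t$ be the diagonal matrix with entries $\frac nb\one(j\in S_t)$, so that $\E[D_t]=I$. For a step size $\eta>0$, define
\[
e_t:=u(t)-y,\qquad g_t:=\eta D_te_t .
\]
A gradient step on the batch loss $\frac n{2b}\sum_{j\in S_t}(u_j-y_j)^2$ is
\begin{equation}\label{eq:sgd}
w_r(t+1)=w_r(t)-\frac{a_r}{\sqrt m}\sum_{j\in S_t}\one(w_r(t)^\top x_j>\tau)\,g_{t,j}\,x_j .
\end{equation}

\section{Live Neurons and Kronecker Structured Data}\label{sec:live}

\paragraph{Live Neurons.} Let $z_r(t):=X^\top w_r(t)\in\R^n$. These vectors and the signs determine $u(t)$. Multiplying Eq.~\eqref{eq:sgd} by $X^\top$ gives
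\begin{equation}\label{eq:z}
z_r(t+1)=z_r(t)-\frac{a_r}{\sqrt m}\sum_{j\in S_t}\one(z_{r,j}(t)>\tau)\,g_{t,j}\,K_{:,j}.
\end{equation}

\begin{definition}[Fire sets and live set]
Let $L_i(t):=\{r\in[m]:z_{r,i}(t)>\tau\}$. The live set is $A:=\bigcup_{i\in[n]}L_i(0)$.
\end{definition}

\begin{lemma}[Only live neurons ever fire]\label{lem:live}
For every step size and every sequence of batches, $L_i(t)\subseteq A$ for all $i\in[n]$ and $t\ge0$.
\end{lemma}
\begin{proof}
If $r\notin A$ and $z_r(t)=z_r(0)$, then every indicator in Eq.~\eqref{eq:z} vanishes, so $z_r(t+1)=z_r(0)$. By induction, neuron $r$ never moves and never fires.
\end{proof}

\paragraph{Kronecker Structured Data.} Suppose the inputs are given by factors, $x_i=v_i\otimes v_i'$, whose two dimensions are $O(\sqrt d)$. This includes $x_i=\vect(\ov x_i\ov x_i^\top)=\ov x_i\otimes\ov x_i$. Then
\begin{equation}\label{eq:gram}
K_{i,j}=(v_i^\top v_j)\cdot(v_i'^\top v_j'),
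\end{equation}
so $K$ can be computed in time $O(n^2\sqrt d)$. We make no other use of the structure.

\section{Efficient SGD Algorithm}\label{sec:alg}

Algorithm~\ref{alg:sgd} runs Eq.~\eqref{eq:z} on the live neurons, stored in an ordinary array. By Lemma~\ref{lem:live}, Line~\ref{line:scan} finds the entire fire set $L_j(t)$. Hence the algorithm reproduces SGD on the full network exactly. Like the algorithm of~\cite{sy23}, it maintains inner products instead of weights; Remark~\ref{rem:weights} recovers the weights.

\begin{algorithm}[!ht]
\caption{SGD on the live neurons}\label{alg:sgd}
\begin{algorithmic}[1]
\State Compute $K$, and sample $a_r$ and $z_r=z_r(0)$ for $r\in[m]$ \Comment{Lemma~\ref{lem:init}}
\State $A\gets\{r\in[m]:\max_i z_{r,i}>\tau\}$
\For{$t=0$ to $T-1$}
  \State Sample $S_t$
  \For{$j\in S_t$} \Comment{Forward computation}
    \State $L_j\gets\{r\in A:z_{r,j}>\tau\}$, by scanning $A$\label{line:scan}
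    \State $g_j\gets\frac{\eta n}{b}\big(\frac1{\sqrt m}\sum_{r\in L_j}a_r(z_{r,j}-\tau)-y_j\big)$
  \EndFor
  \For{$j\in S_t$ and $r\in L_j$} \Comment{Backward computation}
    \State $z_r\gets z_r-\frac{a_rg_j}{\sqrt m}K_{:,j}$
  \EndFor
\EndFor
\State \Return $u(T)$ and the vectors $z_r$
\end{algorithmic}
\end{algorithm}

\section{Convergence and Complexity Analysis}\label{sec:analysis}

\subsection{Convergence Analysis}

\begin{definition}[Data-dependent matrix, \cite{dzps19,syz21}]
Let $P_{i,j}(s):=\Pr_{w\sim\N(0,I_d)}[w^\top x_i>s,\ w^\top x_j>s]$. Define $H_{i,j}:=K_{i,j}P_{i,j}(\tau)$ and $\lambda:=\lambda_{\min}(H)$.
\end{definition}

This is the matrix $H^{\mathrm{cts}}$ of~\cite{sy23}. Note that $\lambda\le H_{1,1}=p\le q/2$, by Fact~\ref{fact:gauss}.

\begin{theorem}[Convergence]\label{thm:conv}
Let $\tau\ge0$, $\rho\in(0,1)$ and $\ell:=\log(4n^2/\rho)$. Suppose that $\lambda>0$ and
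\begin{equation}\label{eq:params}
m\ge e^{-\tau^2}\Big(\frac{20n\ell}{\lambda}\Big)^4,\qquad 0<\eta\le\frac{\lambda}{n^2}.
\end{equation}
With probability at least $1-\rho$ over the initialization, there is an event $\G$ of probability at least $1-\rho$ over the batches such that, for all $t\ge0$,
\[
\E\big[\one(\G)\cdot\|u(t)-y\|_2^2\big]\le(1-\eta\lambda/2)^t\cdot\|u(0)-y\|_2^2 .
\]
The expectation is over the batches. On $\G$, we also have $|L_i(t)|\le mq$ for all $i$ and $t$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}.

\begin{remark}[Comparison with Theorem 7.5 of~\cite{sy23}]
The rate is the same. The inequality there is asserted with probability $1-O(\rho)$, and the good event in its proof also depends on the batches (through Markov's inequality in their Lemma C.1). We display this event as $\G$.

Their proof takes $m=\wt\Omega(n^5/(\lambda^4b))$ and $\eta=O(\lambda b/n^3)$. Since $b\le n$, Eq.~\eqref{eq:params} asks for no more, up to constants and logarithms. Both width conditions imply $m\ge n^4$.

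The factor $e^{-\tau^2}$ matters at $\tau=\sqrt{(\log m)/2}$: there $\lambda\le m^{-1/4}/2$, so no width satisfies $m\ge\lambda^{-4}$. Appendix~\ref{app:large} checks that at this threshold, for any distinct inputs and all large $m$, our width condition holds and the indicator can be dropped.
\end{remark}

\subsection{Preliminary for Complexity Analysis}

\begin{lemma}[Few neurons are live]\label{lem:few}
Let $m\ge2$ and $\tau=\sqrt{(\log m)/2}$. With probability at least $1-e^{-2\sqrt m}$,
\[
|A|\le\frac{n\,m^{3/4}}{\sqrt{\pi\log m}}+m^{3/4}.
\]
\end{lemma}
\begin{proof}
The events $r\in A$ are independent. Each has probability at most $np\le nm^{-1/4}/\sqrt{\pi\log m}$, by a union bound and Fact~\ref{fact:gauss}. Apply Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) with deviation $m^{-1/4}$.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
For Kronecker structured inputs and $m\ge n$, the first two lines of Algorithm~\ref{alg:sgd} take time $O(mnd^{(\omega-1)/2})$.
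\end{lemma}
\begin{proof}
Since $\omega\ge2$, any cost $O(mn\sqrt d)$ is within the bound. This covers $K$, by Eq.~\eqref{eq:gram}, as well as the signs and the set $A$. It remains to produce the vectors $z_r(0)$.

If $n\ge\sqrt d$, sample $W=[w_1(0),\dots,w_m(0)]$ and write down $X$, in time $O(md)\le O(mn\sqrt d)$. Compute $X^\top W$ in square blocks of side $s=\lceil\sqrt d\rceil$. This takes time
\[
O\Big(\frac ns\cdot\frac ds\cdot\frac ms\cdot s^\omega\Big)=O(mnd^{(\omega-1)/2}).
\]

If $n<\sqrt d$, sample the independent vectors $z_r(0)\sim\N(0,K)$ directly. Compute a pivoted Cholesky factorization $K=BB^\top$, and multiply $B$ by $m$ standard Gaussian vectors. This takes time $O(n^3+mn^2)\le O(mn\sqrt d)$.
\end{proof}

\subsection{Complexity Theorem}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $x_i=\vect(\ov x_i\ov x_i^\top)\in\R^d$ for $i\in[n]$. Let $m\ge\max\{n^4,2\}$ and $\tau=\sqrt{(\log m)/2}$. Algorithm~\ref{alg:sgd} performs SGD on the two-layer network of width $m$, with the following guarantees.
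\begin{enumerate}
\item Initialization takes time $O(m\cdot n\cdot d^{(\omega-1)/2})$.
\item With probability at least $1-e^{-2\sqrt m}$ over the initialization, for every step size and every sequence of batches, every iteration takes time
\[
O(b\cdot n\cdot m/\sqrt{\log m})=b\cdot o(m)\cdot n .
\]
\item Under Eq.~\eqref{eq:params}, the training error decays as in Theorem~\ref{thm:conv}. Moreover, with probability at least $1-2\rho-e^{-2\sqrt m}$, every iteration takes time $O(b\cdot m^{3/4}\cdot n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The algorithm is exact by Lemma~\ref{lem:live}, and Part 1 is Lemma~\ref{lem:init}.

\textbf{Forward Computation.} Sampling the batch and scanning $A$ once for each sampled point takes time $O(n+b|A|)$.

\textbf{Backward Computation.} Each pair $(j,r)$ updates one vector of length $n$. The total time is $O(n\sum_{j\in S_t}|L_j(t)|)$.

Since $L_j(t)\subseteq A$, an iteration takes time $O(n+bn|A|)$. Lemma~\ref{lem:few} and $n\le m^{1/4}$ give $|A|=O(m/\sqrt{\log m})$, which proves Part 2.

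For Part 3, Theorem~\ref{thm:conv} applies because the algorithm is exact. Insert its bound $|L_j(t)|\le m^{3/4}$ in the backward cost, and $|A|=O(nm^{3/4})$ in the forward cost.
\end{proof}

Parts 1 and 2 give the two time bounds stated in~\cite[Theorem 7.13]{sy23}. Part 3 also improves the explicit bound $O(b(b+\log m)m^{3/4}n)$ in its proof. Their Corollary 7.14 follows as well.

\begin{corollary}
Theorem~\ref{thm:main} holds for inputs $x_i=v_i\otimes v_i'\in\R^d$ whose factors have dimensions $O(\sqrt d)$.
\end{corollary}
\begin{proof}
The form of the inputs was used only through Eq.~\eqref{eq:gram}.
\end{proof}

\begin{remark}[Explicit weights]\label{rem:weights}
All updates lie in the column space of $X$, and $\Pi:=XK^+X^\top$ is the orthogonal projection onto it. Hence $w_r(T)=w_r(0)+XK^+(z_r(T)-z_r(0))$. If $z_r(0)$ was sampled directly, set $w_r(0):=XK^+z_r(0)+(I-\Pi)\xi_r$ with a fresh $\xi_r\sim\N(0,I_d)$. This vector has law $\N(0,I_d)$ and satisfies $X^\top w_r(0)=z_r(0)$.
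\end{remark}

\section{Discussion and Conclusion}\label{sec:discussion}

The two savings in the theorem have separate causes. The dimension disappears because Eq.~\eqref{eq:z} sees the data only through $K$. The cost is sublinear in the width because most neurons never take part in training. Neither cause involves a search structure or the Kronecker form. In particular, Parts 2 and 3 of Theorem~\ref{thm:main} hold for arbitrary unit inputs, after an $O(mnd)$ initialization.

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.} Appendix~\ref{app:tools} lists two standard tools. Appendix~\ref{app:prep} proves one lemma about the initialization and one about linear recursions. Appendix~\ref{app:conv} combines them to prove Theorem~\ref{thm:conv}. Appendix~\ref{app:large} is a supplement on large widths, and no other proof depends on it.

\section{Notations and Tools}\label{app:tools}

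\begin{lemma}[Hoeffding \cite{h63}]\label{lem:hoeffding}
Let $Y$ be the average of $m$ independent random variables with values in $[0,1]$. For $s>0$, each of $\Pr[Y-\E Y\ge s]$ and $\Pr[Y-\E Y\le-s]$ is at most $e^{-2ms^2}$.
\end{lemma}

\begin{fact}\label{fact:gauss}
A shift of the integration variable gives $p=\frac{q}{\sqrt{2\pi}}\int_0^\infty e^{-\tau h-h^2/2}\,\mathrm{d}h$. Hence $p\le q/2$ and $\tau p\le q/\sqrt{2\pi}$. Also, $p/q$ decreases with $\tau$, and $p=\Omega(q/\tau)$ for $\tau\ge1$.
\end{fact}

With $\ell=\log(4n^2/\rho)>1$, we set
\[
\epsilon:=\frac{\lambda}{10n\ell},\qquad R:=\frac{\epsilon}{2q},\qquad
\wh P_{i,j}(s):=\frac1m\sum_{r=1}^m\one(z_{r,i}(0)>s,\ z_{r,j}(0)>s).
\]
The width condition in Eq.~\eqref{eq:params} reads $m\ge q^2(2/\epsilon)^4$. Since $q\ge\lambda$, it gives
\begin{equation}\label{eq:width}
R\sqrt m\ge2/\epsilon\qquad\text{and}\qquad m\epsilon^2/2\ge8\lambda^2/\epsilon^2\ge\ell .
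\end{equation}
Let $\M$ be the set of $n\times n$ matrices $M$ with $|M_{i,j}|\le1$ and $|M_{i,j}-H_{i,j}|\le\epsilon$ for all $i,j$. Note that $H\in\M$.

\section{Technical Preparations}\label{app:prep}

In this section and the next, we assume the hypotheses of Theorem~\ref{thm:conv}.

\subsection{Bounds at Initialization}

\begin{lemma}\label{lem:good}
With probability at least $1-\rho$, we have $\|e_0\|_2\le2.5\sqrt{n\ell}$ and, for all $i,j\in[n]$,
\[
\wh P_{i,j}(\tau+R)\ge P_{i,j}(\tau)-\epsilon,\qquad \wh P_{i,j}(\tau-R)\le P_{i,j}(\tau)+\epsilon .
\]
\end{lemma}
\begin{proof}
Let $\zeta\sim\N(0,1)$. Averaging over the signs and using $|\phi_\tau(\zeta)|\le|\zeta|$, we get
\[
\E[e^{su_i(0)}]\le\big(\E[\cosh(s\zeta/\sqrt m)]\big)^m=e^{s^2/2}\qquad\text{for all }s\in\R .
\]
Thus $\Pr[|u_i(0)|>\sqrt{2\ell}]\le2e^{-\ell}$. Outside these $n$ events, $\|e_0\|_2\le\sqrt n(1+\sqrt{2\ell})\le2.5\sqrt{n\ell}$.

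Fact~\ref{fact:gauss} and $\lambda\le p$ give $\tau R\le1/20$. So the Gaussian density on $[\tau-R,\tau+R]$ is at most $qe^{\tau R}/\sqrt{2\pi}\le q/2$. A union bound over the two coordinates yields
\[
|P_{i,j}(\tau\pm R)-P_{i,j}(\tau)|\le qR=\epsilon/2 .
\]
By Lemma~\ref{lem:hoeffding} and Eq.~\eqref{eq:width}, each of the $2n^2$ inequalities for $\wh P$ fails with probability at most $e^{-m\epsilon^2/2}\le e^{-\ell}$. The total failure probability is at most $4n^2e^{-\ell}=\rho$.
\end{proof}

\subsection{A Perturbed Linear Recursion}

\begin{lemma}\label{lem:linear}
Fix $\wt e_0\in\R^n$. Let $\wt g_t:=\eta D_t\wt e_t$ and $\wt e_{t+1}:=\wt e_t-\wt M_t\wt g_t$, where $\wt M_t\in\M$ is any function of $S_0,\dots,S_t$. Then:
\begin{enumerate}
\item $\E[\|\wt e_t\|_2^2]\le(1-\eta\lambda/2)^t\|\wt e_0\|_2^2$ for all $t\ge0$.
\item $\sum_{t\ge0}\|\wt g_t\|_1\le8\sqrt{n\ell}\,\|\wt e_0\|_2/\lambda$ with probability at least $1-e^{-\ell}$.
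\end{enumerate}
\end{lemma}
\begin{proof}
We drop the tildes. Since $g_t$ has at most $b$ nonzero entries,
\begin{equation}\label{eq:cs}
\|g_t\|_1^2\le b\|g_t\|_2^2=\eta n\cdot g_t^\top e_t .
\end{equation}

\textbf{Part 1.} Expanding the square, and using $M_t\in\M$ and Eq.~\eqref{eq:cs}, gives
\[
\|e_{t+1}\|_2^2\le\|e_t\|_2^2-2e_t^\top Hg_t+2\epsilon\|e_t\|_1\|g_t\|_1+\eta n^2\cdot g_t^\top e_t .
\]
Given $S_0,\dots,S_{t-1}$, the means of $g_t$ and $\|g_t\|_1$ are $\eta e_t$ and $\eta\|e_t\|_1$. So the conditional mean of the right side is at most
\[
(1-2\eta\lambda+2\eta n\epsilon+\eta^2n^2)\|e_t\|_2^2\le(1-\eta\lambda/2)\|e_t\|_2^2,
\]
where we used $n\epsilon\le\lambda/10$ and $\eta n^2\le\lambda$.

\textbf{Part 2.} Split the sum at $t_0:=\lceil4\ell/(\eta\lambda)\rceil\le5\ell/(\eta\lambda)$. By Part 1,
\[
\E\Big[\sum_{t\ge t_0}\|g_t\|_1\Big]\le\eta\sqrt n\,\|e_0\|_2\sum_{t\ge t_0}(1-\eta\lambda/4)^t\le e^{-\ell}\cdot4\sqrt n\,\|e_0\|_2/\lambda .
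\]
By Markov's inequality, these terms sum to at most $4\sqrt n\,\|e_0\|_2/\lambda$ with probability at least $1-e^{-\ell}$.

We bound the first $t_0$ terms deterministically. Put
\[
\alpha_t:=\sum_{s<t}g_s,\qquad\Lambda_t:=\sum_{s<t}\|g_s\|_1,\qquad F(\alpha):=e_0^\top\alpha-\tfrac12\alpha^\top H\alpha .
\]
The recursion gives $\|e_0-H\alpha_t-e_t\|_\infty\le\epsilon\Lambda_t$. Hence
\begin{align*}
F(\alpha_{t+1})-F(\alpha_t)&=g_t^\top(e_0-H\alpha_t)-\tfrac12g_t^\top Hg_t\\
&\ge g_t^\top e_t-\epsilon\Lambda_t\|g_t\|_1-\tfrac12\|g_t\|_1^2\\
&\ge\frac{\|g_t\|_1^2}{2\eta n}-\epsilon\Lambda_t\|g_t\|_1,
\end{align*}
where the second step uses $|H_{i,j}|\le1$, and the third uses Eq.~\eqref{eq:cs} and $\eta n\le1$. Summing over $t<t_0$, we obtain
\[
\frac{\|e_0\|_2^2}{2\lambda}\ge F(\alpha_{t_0})\ge\frac{\Lambda_{t_0}^2}{2\eta nt_0}-\frac{\epsilon\Lambda_{t_0}^2}2\ge\frac{\epsilon\Lambda_{t_0}^2}2 .
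\]
Here the first step uses $H\succeq\lambda I$; the second uses Cauchy--Schwarz and $\sum_{t<t_0}\Lambda_t\|g_t\|_1\le\Lambda_{t_0}^2/2$; the third uses $\eta nt_0\le1/(2\epsilon)$. So $\Lambda_{t_0}\le\sqrt{10n\ell}\,\|e_0\|_2/\lambda$. Since $4+\sqrt{10}\le8$, Part 2 follows.
\end{proof}

\section{Proof of Convergence}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix an initialization satisfying the conclusions of Lemma~\ref{lem:good}.

\textbf{An exact recursion.} Let $\theta_{r,i}(t)\in[0,1]$ be the slope of the chord of $\phi_\tau$ between $z_{r,i}(t)$ and $z_{r,i}(t+1)$. If the two points coincide, take $\theta_{r,i}(t):=\one(z_{r,i}(t)>\tau)$. By Eq.~\eqref{eq:z} and $a_r^2=1$,
\[
e_{t+1}=e_t-M_tg_t,\qquad (M_t)_{i,j}:=K_{i,j}\cdot\frac1m\sum_{r=1}^m\theta_{r,i}(t)\,\one(z_{r,j}(t)>\tau).
\]
Call a time $t$ \emph{near} if $\|z_r(t)-z_r(0)\|_\infty\le R$ for all $r$. Suppose that $t$ and $t+1$ are near. Then, for all $r$ and $i$, both $\theta_{r,i}(t)$ and $\one(z_{r,i}(t)>\tau)$ lie between $\one(z_{r,i}(0)>\tau+R)$ and $\one(z_{r,i}(0)>\tau-R)$. The average in $(M_t)_{i,j}$ therefore lies between $\wh P_{i,j}(\tau+R)$ and $\wh P_{i,j}(\tau-R)$. By Lemma~\ref{lem:good}, $M_t\in\M$.

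\textbf{All times are near.} Let $\wt M_t:=M_t$ if $M_t\in\M$, and $\wt M_t:=H$ otherwise. Run the recursion of Lemma~\ref{lem:linear} from $\wt e_0:=e_0$ with the same batches, and define
\[
\G:=\Big\{\sum_{t\ge0}\|\wt g_t\|_1\le2/\epsilon\Big\}.
\]
Since $8\sqrt{n\ell}\,\|e_0\|_2/\lambda\le20n\ell/\lambda=2/\epsilon$, Part 2 of that lemma gives $\Pr[\G]\ge1-e^{-\ell}\ge1-\rho$.

On $\G$, suppose that $e_s=\wt e_s$ for all $s\le t$. Then $g_s=\wt g_s$ for all $s\le t$. By Eq.~\eqref{eq:z} and Eq.~\eqref{eq:width}, the total distance travelled by any $z_{r,i}$ up to time $t+1$ is at most
\[
\frac1{\sqrt m}\sum_{s\le t}\|g_s\|_1\le\frac{2}{\epsilon\sqrt m}\le R .
\]
So $t$ and $t+1$ are near, which gives $\wt M_t=M_t$ and $e_{t+1}=\wt e_{t+1}$. By induction, on $\G$ all times are near and $e_t=\wt e_t$ for all $t$.

\textbf{Conclusion.} By Part 1 of Lemma~\ref{lem:linear},
\[
\E[\one(\G)\cdot\|e_t\|_2^2]\le\E[\|\wt e_t\|_2^2]\le(1-\eta\lambda/2)^t\|e_0\|_2^2 .
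\]
At a near time, $|L_i(t)|\le m\wh P_{i,i}(\tau-R)\le m(p+\epsilon)\le mq$.
\end{proof}

\section{Large Widths}\label{app:large}

At the threshold of Theorem~\ref{thm:main}, $\lambda$ depends on $m$, so we check that Eq.~\eqref{eq:params} can be met. The inputs must be distinct, since otherwise $H$ has two equal rows and $\lambda=0$.

\begin{proposition}
Let $\tau=\sqrt{(\log m)/2}$, and suppose that $\|x_i-x_j\|_2\ge\delta>0$ for all $i\ne j$. If
\[
m\ge\max\{(4n)^{16/\delta^2},\ C(n\ell)^9\}
\]
for a large absolute constant $C$, then the width condition in Eq.~\eqref{eq:params} holds. Moreover, Theorem~\ref{thm:conv} then holds with $\G$ containing every sequence of batches.
\end{proposition}
\begin{proof}
For $i\ne j$, the variance of $w^\top(x_i+x_j)$ is at most $4-\delta^2$. Hence
\[
|H_{i,j}|\le\Pr[w^\top(x_i+x_j)>2\tau]\le\Pr\big[\N(0,1)>\tau\sqrt{1+\delta^2/4}\,\big]\le p\,e^{-\tau^2\delta^2/8}\le\frac p{4n},
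\]
where the third step uses the monotonicity in Fact~\ref{fact:gauss}. Since $H_{j,j}=p$, diagonal dominance gives $\lambda\ge3p/4=\Omega(m^{-1/4}/\sqrt{\log m})$. So the width required by Eq.~\eqref{eq:params} is $O((n\ell)^4\sqrt m\log^2m)$, which is at most $m$ when $C$ is large.

Every $M\in\M$ now satisfies $M_{j,j}-\sum_{i\ne j}|M_{i,j}|\ge3p/4-n\epsilon\ge\lambda/2$ for all $j$. Also, $M_{j,j}\wt g_{t,j}$ equals $\wt e_{t,j}$ times a number in $[0,1]$, since $\eta n\le1$. Therefore, for every batch,
\[
\|\wt e_{t+1}\|_1\le\|\wt e_t\|_1-\tfrac\lambda2\|\wt g_t\|_1 .
\]
Summing over $t$ gives $\sum_t\|\wt g_t\|_1\le2\|e_0\|_1/\lambda\le5n\sqrt\ell/\lambda\le2/\epsilon$. Thus $\G$ always occurs.
\end{proof}

\end{document}
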